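# Which Distributions Can Rational Occupation Invariants Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite occupation invariant in rational closed form proves that a probabilistic loop has a given output distribution. Existing work starts from the loop and searches for the invariant. We start from the distribution and ask whether *some* loop, built from counters and coins with real biases, samples it and has such an invariant. For rational distributions on $\mathbb N$, it suffices that the dominant part is eventually strictly positive on a torus attached to the poles. This goes well beyond phase-type distributions. If the pole angles satisfy an algebraic independence condition, which holds for almost all angles, the criterion is also necessary. For instance, the distribution proportional to $(1+\varepsilon+\cos n)2^{-n}$, with $\varepsilon\ge0$, is certifiable exactly when $\varepsilon>0$. In several variables, every nonzero integer polynomial that is nonnegative on the real orthant gives a certifiable distribution when multiplied by a geometric weight. Positivity at the integer points alone does not suffice. The negative results also hold for signed invariants.

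## 1 Introduction

*Occupation invariants* describe how often a probabilistic loop visits each state. Haase et al. [1] encode them as rational generating functions. They show that an invariant of finite mass determines the loop's output distribution exactly. Yang et al. [2] extend this proof rule to invariants with negative coefficients.

**Our Goal: The Range of the Proof Rule.** When the search for an invariant fails, one may try a different program for the same distribution. We ask when this can help.

> **Problem statement:** Given a distribution $\nu$ with a rational generating function, is there a coin-flipping loop that samples $\nu$ and has a rational occupation invariant of finite mass?

If so, we call $\nu$ *certifiable*. The restriction to coins matters, since the language of [1] would otherwise offer a univariate $\nu$ as a primitive. Our running example is
$$\nu_\varepsilon(n)\ \propto\ (1+\varepsilon+\cos n)\,2^{-n},\qquad \varepsilon\ge 0 .$$
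Its generating function has the poles $2$ and $2e^{\pm i}$, and all its probabilities are positive.

**Only Phase-Type Distributions?** The obvious source of rational invariants is a finite automaton that increments counters. Its distributions have semilinear support. In one variable they are phase-type, so their dominant poles differ by roots of unity [7, 8]. This excludes every $\nu_\varepsilon$. A counter program can compute $\cos n$ numerically, but the visits to its intermediate states have no evident reason to admit a rational closed form. One might therefore expect automata to be the limit of the method.

**Sums of Squares as Programs.** We show that $\nu_\varepsilon$ is certifiable for all $\varepsilon>0$. The sampler never computes $\cos n$. It moves probability mass along a randomly rounded rotation of a lattice, and the rounding errors enter the invariant only through their moments. Together with a division rule, this construction turns Positivstellensatz identities into samplers with invariants.

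**Invariants Can Be Deformed.** In contrast, $\nu_0$ is not certifiable. An invariant solves finitely many polynomial equations. Since $\cos 1$ is transcendental, a solution can be moved to one for $1+\cos n\theta$ with $\theta$ near $1$, changing only the coin biases of the program. For suitable $\theta$ some output then has probability zero, which a small change of biases cannot cause.

**Contributions.**

1. Every *torus-positive* rational distribution on $\mathbb N$ is certifiable (Theorem 3).
2. For distributions with *independent angles*, torus positivity is also necessary, even if signed invariants are allowed (Theorem 4). Both notions are given in Definition 3.
3. On $\mathbb N^d$, we certify geometric weights multiplied by a nonzero integer polynomial that is nonnegative on the real orthant (Theorem 1). The same holds for real polynomials with oscillating terms that are strictly positive on the orthant times the torus (Theorem 2).
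4. Some integer polynomial that is positive on $\mathbb N^d$ gives a distribution that is not certifiable (Theorem 5).

**Outline.** Section 2 fixes the setting, and Section 3 develops rules for combining samplers. Sections 4 and 5 contain the positive results, and Section 6 the negative ones. Section 7 reviews related work. Two routine proofs are in the appendix.

## 2 Preliminaries

We write $|s|$ for the $\ell^1$-norm of a state, $|\mu|$ for the mass of a measure, and $\mathbb T$ for the complex unit circle.

### 2.1 Samplers and Certificates

**Definition 1 (Sampler).** A *sampler* is a loop $\mathtt{while}(\varphi)\{C\}$ over $\mathbb N$-valued variables with one initial state $s_0$. Its body is a clReDiP program [1] whose random primitives are coins with real biases. That is, $C$ is loop-free and uses constant increments, decrements, probabilistic choices, statements $x\mathrel{+}=\mathtt{iid}(\mathrm{Bernoulli}(p),y)$, and conditionals. All guards compare variables with constants. The *output* is the marginal of the posterior on $d$ designated variables.

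Let $\mathcal TI=\mathbf{pm}[\![C]\!]([\varphi]\cdot I)$ be the effect of one guarded iteration on a measure $I$, and let $\Phi(I)=\delta_{s_0}+\mathcal TI$.

**Definition 2 (Certificate).** A *certificate* is a nonnegative fixed point of $\Phi$ with finite mass and a rational generating function. A *signed certificate* is a real fixed point with a rational closed form whose denominator has no zero in the closed unit polydisc. A distribution is *certifiable* if it is the output of a sampler with a certificate.

Certificates are exactly the rational measures accepted by the proof rule [1, Theorem 6]. Indeed, under its premises $\Phi(I)\le I$ and both sides have the same finite mass. The next lemma is essentially due to Yang et al. [2].

**Lemma 1.**

(a) A nonnegative rational series of finite mass converges on a polydisc of radius greater than $1$, where its reduced denominator has no zero. Hence its marginals are rational, and every certificate is a signed certificate.

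(b) If $I$ is a signed certificate, then the occupation measure is at most $I^+$, the sampler terminates almost surely, and its posterior is $[\neg\varphi]\cdot I$.

Fix a program text and degree bounds, and treat biases and coefficients as unknowns. After clearing denominators, the conditions "$\Phi(I)=I$" and "the output marginal of $[\neg\varphi]\cdot I$ equals the rational function $H$" are finitely many polynomial equations over $\mathbb Q$. Zero-freeness on the polydisc is an open semialgebraic condition.

### 2.2 Rational Distributions on $\mathbb N$

If $\nu$ has a rational generating function, then $\nu(n)=\sum_jp_j(n)\lambda_j^n$ for large $n$, with polynomials $p_j$ and $0<|\lambda_j|<1$. Choose $M\geq1$ such that the group generated by the numbers $(\lambda_j/|\lambda_j|)^M$ is torsion-free. Let $e^{i\theta_1},\dots,e^{i\theta_k}$ be a basis of this group.

For each residue $r$ modulo $M$, either $\nu(Mn+r)$ is eventually zero, or for large $n$
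$$\nu(Mn+r)=\lambda^n\big(P(n,e^{in\theta})+E(n)\big).\tag{1}$$
Here $0<\lambda<1$, and $E$ is an exponentially decaying linear recurrence sequence. The *dominant part* $P(t,z)$ is a real polynomial in $t,\operatorname{Re}z_j,\operatorname{Im}z_j$ that is not identically zero on $\mathbb R\times\mathbb T^k$.

**Definition 3.** The distribution $\nu$ is *torus-positive* if each dominant part is strictly positive on $[t_0,\infty)\times\mathbb T^k$ for some $t_0$. It has *independent angles* if $\cos\theta_1,\dots,\cos\theta_k$ are algebraically independent over $\mathbb Q$.

The angles are independent for almost all choices of the arguments of the poles in the upper half-plane. By the Lindemann–Weierstrass theorem, they are also independent whenever these arguments are algebraic numbers.

### 2.3 The Positivstellensatz

Let $\Sigma$ consist of the finite sums of terms $mq^2$, where $m$ is a monomial in $s_1,\dots,s_d$ and $q$ is a real polynomial in $s,\operatorname{Re}z,\operatorname{Im}z$. We use two cases of the Krivine–Stengle theorem [9, 10].

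- **(P1)** If a polynomial $F$ is strictly positive on $\mathbb R_{\ge0}^d\times\mathbb T^k$, then $(1+\sigma)F=1+\sigma'$ on that set for some $\sigma,\sigma'\in\Sigma$. This follows from the usual form $\sigma_1F=1+\sigma_2$ by taking $\sigma=\sigma_1+\sigma_2$.
- **(P2)** If $p\in\mathbb Q[s]$ is nonnegative on $\mathbb R_{\ge0}^d$, then $\sigma p=p^{2h}+\sigma'$ for some $h\ge1$ and $\sigma,\sigma'\in\Sigma$ built from polynomials $q\in\mathbb Q[s]$.

## 3 A Calculus of Certified Samplers

In this section we replace programs by Markov chains with Presburger-definable transitions, and derive the closure rules used later. All domains are Presburger subsets of some $\mathbb Z^d$. Recall that Presburger maps are piecewise affine, so they grow at most linearly.

### 3.1 Producible Weights

A real function is *elementary* if it is a finite sum of terms $\mathbf 1_A(s)\,p(s)\,\lambda^s$, with $A$ Presburger, $p$ a complex polynomial and $\lambda\in(\mathbb C\setminus\{0\})^d$. Elementary functions are closed under sums, products and composition with Presburger maps. On $\mathbb N^d$ they have rational generating functions, because Presburger sets do [11]. A *weight* is a nonnegative summable elementary function.

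A *kernel* $\Pi$ is a substochastic matrix given by finitely many rules "move from $s$ to $F_j(s)$ with probability $p_j$", where the $F_j$ are partial Presburger maps. The probability missing at a state is its *leak*. If a weight satisfies $J=\delta_{s_0}+J\Pi$, then summing over all states shows that the total leaked mass is $1$.

**Definition 4 (Producible Weight).** A weight $\mu$ on $D$ is *producible* if there are a kernel $\Pi$ and a weight $J=\delta_{s_0}+J\Pi$ with the following property. The state space contains a copy of $D$, the *outputs*, on which the leak is $1$ and $J=\gamma\mu$ for a constant $\gamma>0$.

**Lemma 2 (Compilation).** If $\mu\ne0$ is producible on $\mathbb N^d$, then $\mu/|\mu|$ is certifiable.

**Lemma 3.**

(a) Point masses are producible. Producible weights are closed under nonnegative linear combinations, tensor products, restriction to Presburger sets, and images under injective Presburger maps.

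(b) Let $\sigma$ be producible and let $J=\sigma+J\Pi$ be a weight. Then $J$ is producible on any Presburger set where the leak is a positive constant.

(c) Let $f$ be a weight. If $\mu_1$, $\mu_2$ and $f\cdot(\mu_1+\mu_2)$ are producible, then so is $f\mu_1$.

*Proof.* (a) For a linear combination, choose between two chains with a suitable probability and merge their outputs. For a tensor product, keep the output $s$ of the first chain while running the second. This phase has weight $\gamma_1\mu_1(s)J_2(t)$. The other claims only relabel states.

(b) Feed the outputs for $\sigma$ into $\Pi$, and send the leak on the given set to new outputs.

(c) Take a chain with weight $J$ that produces $\gamma\mu_1$ and $\gamma\mu_2$ on two copies of $D$. Run it while holding a value $s\in D$. Stop if it outputs $s$ in either copy. Restart it after any other output or leak. On the pairs $(s,t)$, put the weight $f(s)J(t)$. The restarts carry mass $f(s)\big(1-\gamma(\mu_1+\mu_2)(s)\big)$ to $(s,s_0)$. So the balance equation holds with source $\gamma f\cdot(\mu_1+\mu_2)$ at the states $(s,s_0)$. The stopping states in the first copy have weight $\gamma f\mu_1$, and (b) applies. ∎

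By (b), geometric weights are producible. If $\mu$ and $\mu'$ are producible and $F$ is Presburger, then $\mu\cdot(\mu'\circ F)$ is producible: restrict the tensor product to the graph of $F$. In particular, we may multiply a producible weight by $\rho^{r(s)}$ for any $\rho\in(0,1)$ and any $\mathbb N$-valued Presburger function $r$.

### 3.2 A Semiring with Division

A *gauge* is an $\mathbb N$-valued Presburger function $N$ with $|s|=O(N(s)+1)$.

**Definition 5.** We write $f\in\mathcal S$ if $f\rho^N$ is producible for every $\rho\in(0,1)$.

The choice of gauge is irrelevant. For two gauges we have $N'\le LN+L$ for some $L$, and multiplying $f\rho^{N'}$ by $\rho^{LN+L-N'}$ gives a constant multiple of $f(\rho^L)^N$. By Lemma 2, if $0\neq f\in\mathcal S$ on $\mathbb N^d$, then the distribution proportional to $f(s)\rho_1^{s_1}\cdots\rho_d^{s_d}$ is certifiable for all $\rho\in(0,1)^d$.

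**Lemma 4 (Rules for $\mathcal S$).**

(a) $\mathcal S$ contains the nonnegative constants and the $\mathbb N$-valued Presburger functions. It is closed under sums, products, Presburger case distinctions, and composition with Presburger maps.

(b) *Division.* If $f\ge0$ is elementary, $\sigma\in\mathcal S$ and $(1+\sigma)f\in\mathcal S$, then $f\in\mathcal S$.

(c) *Recurrence.* Let $W\ge0$ be elementary and polynomially bounded. Let $T_j$ be finitely many partial Presburger maps of its domain into itself that preserve a gauge $N$, and let $p_j>0$. Suppose that

- the *source* $W-\sum_jp_j\,W\circ T_j$ lies in $\mathcal S$, where undefined terms count as $0$, and
- the *load* $\sum_jp_j\,\#T_j^{-1}(s)$ is at most $1$ at every state $s$.

Then the restriction of $W$ to the states of load $0$ lies in $\mathcal S$.

*Proof.* (c) Let $\Pi$ move from $s$ to each element of $T_j^{-1}(s)$ with probability $p_j$. The fibres have bounded size, so listing them lexicographically gives finitely many Presburger rules. Apply Lemma 3(b) to $J=W\rho^N$.

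(b) Apply Lemma 3(c) to the weight $f\rho^N$, with $\mu_1=\rho^N$ and $\mu_2=\sigma\rho^N$.

(a) The closure properties follow from Lemma 3(a) and the remarks after it. For $f\circ F$, use the gauge $|s|+|F(s)|$. It remains to show that the identity on $\mathbb N$ lies in $\mathcal S$. Apply (c) to $W(n,u)=u$ on $0\le u\le n$, with the map $u\mapsto u-1$, and evaluate at $u=n$. ∎

In applications of (c), we describe the $T_j$ as steps of a process. The sampler runs these steps backwards.

We write $f\preceq g$ if both $g+f$ and $g-f$ lie in $\mathcal S$. Such bounds can be added and chained. They can also be multiplied, since
$$2(gg'\pm ff')=(g+f)(g'\pm f')+(g-f)(g'\mp f').$$
Let $\mathcal A_0$ be the real algebra generated by the integer-valued Presburger functions on a given domain. If $N\ge2$ is a gauge, then every $q\in\mathcal A_0$ satisfies $q\preceq N^K$ for some $K$.

## 4 Certifying Polynomials

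Our aim in this section is to place squares in $\mathcal S$. This needs counters of polynomial size, stored in states of linear size.

**Long Variables.** A *counting function* is a sum of products of $\mathbb N$-valued Presburger functions. Every counting function $m$ has a *ruler*. This is a Presburger family of linear orders $U_s$, each with $m(s)$ elements of norm $O(|s|+1)$, such that the numbers of elements below and above $u\in U_s$ are counting functions of $(s,u)$. Use an interval for a Presburger function, concatenation for a sum, and the lexicographic order for a product.

A *long variable* $V$ bounded by a counting function $R$ is stored as a sign and an element of a ruler for $R+1$. Adding a constant to $V$ is a Presburger operation. So is comparing $|V|$ or $R-|V|$ with a constant. Both $|V|$ and $R-|V|$ are counting functions, so $V\in\mathcal A_0$ and $V\preceq R$.

**Lemma 5 (Polynomial Squares).** For every $q\in\mathcal A_0$ we have $1+q^2\in\mathcal S$. If $q$ is an integer polynomial in Presburger functions, then $q^2\in\mathcal S$ and $q(q+1)\in\mathcal S$.

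*Proof.* Write $q=\sum_i\alpha_im_i$ with counting functions $m_i$ and $|\alpha_i|\le1$. In the integer case, take $\alpha_i=\pm1$. We claim that
$$q(q+1)+\sum_i(1-\alpha_i^2)m_i\in\mathcal S.\tag{2}$$

Let $u$ range over the concatenated rulers of the $m_i$, preceded by an extra element $0$. Put $\alpha(u)=\alpha_i$ on the $i$-th ruler, and
$$A(u)=\sum_{0<u'\le u}\alpha(u'),\qquad B(u)=\sum_{0<u'\le u}\big(1-\alpha(u')^2\big).$$
Then $B\in\mathcal S$ and $A\in\mathcal A_0$. Choose $K$ with $A\preceq N^K$, where $N=2+|s|$. Let $V$ be a long variable bounded by $R=N^K+1$, and put
$$W=(V+A)(V+A+1)+B.$$

If $u>0$ and $|V|<R$, step to the predecessor of $u$ and to $V\pm1$, with probabilities $(1\pm\alpha(u))/2$. This preserves the mean of $V+A$ and has variance $1-\alpha(u)^2$. So the source is $0$. The load is at most $1$.

At the remaining states there is no step, and the source is $W$. If $u=0$, then $W=V(V+1)$ is a counting function. If $V=\pm R$, then $\pm(V+A)$ and $\pm(V+A+1)$ lie in $\mathcal S$, so $W\in\mathcal S$. Induction on $u$ shows that $W\ge0$ everywhere. Lemma 4(c), evaluated at the last $u$ and $V=0$, gives (2).

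Averaging (2) for $q$ and $-q$ gives $q^2+\sum_i(1-\alpha_i^2)m_i\in\mathcal S$. This settles the integer case. In general, apply this statement to $Yq$ with $Y=1+\sum_im_i$, and add $Y(1+\sum_i\alpha_i^2m_i)$. We obtain $Y^2(1+q^2)\in\mathcal S$, and we divide by $Y^2$. ∎

**Theorem 1 (Nonnegative Polynomials).** Let $0\ne p\in\mathbb Z[s_1,\dots,s_d]$ be nonnegative on $\mathbb R_{\ge0}^d$, and let $\rho\in(0,1)^d$. Then the distribution proportional to $p(s)\rho^s$ on $\mathbb N^d$ is certifiable.

*Proof.* Take $\sigma,\sigma',h$ from (P2). By Lemma 5, $\sigma$ and $\sigma'$ lie in $\mathcal S$, and so does
$$p+p^{2h}=p(p+1)\Big(1+p(p-1)\sum_{j=0}^{h-2}p^{2j}\Big).$$
Hence $(1+\sigma)p=p+p^{2h}+\sigma'\in\mathcal S$. Division gives $p\in\mathcal S$. ∎

*Example 1.* The distribution proportional to $(x-y^2)^2\,2^{-x-y}$ is certifiable. Its support is the complement of a parabola, which is not semilinear.

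## 5 Certifying Oscillations

We first certify a cosine of small relative amplitude. We then use this to absorb the errors in a second construction, which certifies squares.

### 5.1 Rotation with Random Rounding

Let $\theta/\pi$ be irrational, $\xi=e^{i\theta}$ and $\tau=2\cos\theta$. Let $\beta$ be the random variable on $\{\lfloor\tau\rfloor,\lfloor\tau\rfloor+1\}$ with mean $\tau$. Consider states $(x,a,b,c)$ with $x\in\mathbb N$ and integers $a,b,c$ satisfying $ac\le0$. Put
$$Z=a\xi+b+c\bar\xi,\qquad m=\max(|a|,|b|,|c|).$$
We use two steps.

- *Transfer*, if $a\ne0$: with $\varsigma=\operatorname{sgn}a$, go to $(x,\ a-\varsigma,\ b+\varsigma\beta,\ c-\varsigma)$.
- *Shift*, if $a=0$ and $x>0$: go to $(x-1,\ b,\ c,\ 0)$.

A transfer adds $\varsigma(\beta-\tau)$ to $Z$, which has mean zero. A shift preserves $\xi^xZ$. Shifts are injective and end in states with $c=0$. Transfers end in states with $c\ne0$, where the sign of $c$ determines $\varsigma$. So transfers contribute load at most $1$, and only at states that no shift reaches.

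With $\eta=1-|\cos\theta|$ and the sign $\pm$ of $\cos\theta$, we have
$$|Z|^2=\eta(a^2+b^2+c^2)+|\cos\theta|\,\big(b\pm(a+c)\big)^2+(4\sin^2\theta-2\eta)\,|ac|.$$
All three coefficients are nonnegative. So for ordinary or long variables $a,b,c$, Lemma 5 gives
$$|Z|^2-\eta m^2\in\mathcal S.\tag{3}$$

**Lemma 6 (Small Amplitudes).** For all real $\theta,\psi$ we have $\cos(n\theta+\psi)\preceq121$ on $\mathbb N$.

*Proof.* Since $\psi$ is arbitrary, it suffices to show that $121+\cos(n\theta+\psi)\in\mathcal S$. If $\theta/\pi$ is rational, this is a case distinction between constants. So let $\theta/\pi$ be irrational.

Assume first that $0<\tau<1$, so that $\beta\in\{0,1\}$ and $\eta\ge\frac12$. Add a variable $y\ge1$, which serves as the gauge, and put $R=24y$. Restrict the states to
$$x\le y,\qquad |a|+|b|\le2R,\qquad |a|+|c|\le2R,$$
and define
$$W=|Z|^2+y\operatorname{Re}(e^{i\psi}\xi^xZ)+|a|+R(x+4y).$$
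Since $|Z|\le4R$, we have $W\ge0$. There are four cases. In each, the steps stay in the domain and the source lies in $\mathcal S$.

1. If $a\ne0$, transfer. The source is $1-\tau(1-\tau)$.
2. If $a=x=0$, take no step. The source is $|Z|^2+y\big(4R+\operatorname{Re}(e^{i\psi}Z)\big)$. It lies in $\mathcal S$ because $b,c\preceq2R$.
3. If $a=0$, $x>0$ and $m\le R$, shift. The source is $R-|b|$.
4. If $a=0$, $x>0$ and $m>R$, use two maps, each with coefficient $1$. One halves $(b,c)$ rounding down, the other halves it rounding up, and both then shift.

For case 4, let $Z'+Z''=Z$ be the two halves before the shift. The terms linear in $Z$ cancel, and the source is
$$\begin{aligned}&\tfrac12|Z|^2-\tfrac12|Z'-Z''|^2-|b|-R(x+4y-2)\\&\quad=\big(\tfrac12|Z|^2-\tfrac14R^2\big)+\big(24y^2-\tfrac12|Z'-Z''|^2\big)+R(y-x)+(2R-|b|).\end{aligned}$$
The first bracket lies in $\mathcal S$ by (3) and $m>R$. In the second, $\frac12|Z'-Z''|^2$ is at most $2$ and depends only on the parities of $b$ and $c$.

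Now apply Lemma 4(c) to $10^{-x}W$, giving the maps of cases 3 and 4 the coefficient $\frac1{10}$. All sources are multiplied by $10^{-x}\in\mathcal S$. Each halving map is at most four-to-one, so the load at states with $c=0$ is at most $(1+4+4)/10$. The state $(x,a,b,c)=(y,0,y,0)$ has load $0$, and there $W=y^2(121+\cos(y\theta+\psi))$. Division by $y^2$ gives
$$10^{-y}\big(121+\cos(y\theta+\psi)\big)\in\mathcal S\qquad(y\ge1).\tag{4}$$

Finally, let $\theta/\pi$ be any irrational number and let $\rho\in(0,1)$. Choose $\ell$ with $\rho^\ell<\frac1{10}$ and $0<2\cos\ell\theta<1$. Apply (4) with angle $\ell\theta$ and phase $r\theta+\psi$, for $0\le r<\ell$. This shows that $(121+\cos(n\theta+\psi))\rho^n$ is producible on each progression $n=\ell y+r$, $y\ge1$. Add these weights and the finitely many missing point masses. ∎

### 5.2 Oscillating Squares

Let $\mathcal A_k$ denote any algebra generated by $\mathcal A_0$ and $k$ pairs $\cos(n_j\theta_j),\sin(n_j\theta_j)$, where the $n_j$ are $\mathbb N$-valued Presburger functions. By Lemma 6, every $q\in\mathcal A_k$ satisfies $q\preceq N^K$ for some $K$, where $N=2+|s|$.

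**Lemma 7.** For every $q\in\mathcal A_k$ we have $1+q^2\in\mathcal S$.

*Proof.* We use induction on $k$, for all domains at once. The case $k=0$ is Lemma 5. Put $n=n_k$ and $\theta=\theta_k$. If $\theta/\pi$ is rational, then $q\in\mathcal A_{k-1}$. Otherwise write $q=Q(\xi^n)$, where $Q(w)$ is a polynomial in $\operatorname{Re}w,\operatorname{Im}w$ over $\mathcal A_{k-1}$ of degree at most $h$, with $h\ge2$.

Fix an integer $\kappa\ge1$ with $\eta\kappa^2\ge2$. Put $Y=N^L$ and $R=\kappa Y+1$, where $L$ will be chosen last. Extend $s$ by $(x,a,b,c)$, where $0\le x\le n$ and $a,b,c$ are long variables bounded by $R$ with $ac\le0$. We build their ruler with an initial block of length $Y$, so that the value $Y$ is Presburger-definable. Put $w=\xi^xZ/Y$.

By Lemma 6, the real and imaginary parts of $Yw$ are $\preceq CY$ for a constant $C$ independent of $L$. Hence, for some $K$ independent of $L$,
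$$\big(Y^hQ(w)\big)^2\preceq N^{2K}Y^{2h}.\tag{5}$$
Define
$$G=\big(Y^hQ(w)\big)^2+\big(N^KY^{h-2}(|Z|^2-Y^2)\big)^2 .$$
This is a form of degree $2h$ in $Y,\operatorname{Re}(Yw),\operatorname{Im}(Yw)$, whose coefficients depend only on $s$. Shifts preserve it.

A transfer adds $\varsigma(\beta-\tau)\xi^x$ to $Yw$. In the expansion of the new value $G'$, the first-order terms have mean zero. The higher-order terms have degree at most $2h-2$ in $Y,\operatorname{Re}(Yw),\operatorname{Im}(Yw)$. By Lemma 6, there is thus $K'$ independent of $L$ with
$$\mathbb E[G']-G\ \preceq\ \Delta:=N^{K'}Y^{2h-2}.$$

Put $W=G+2+\Delta\cdot(|a|+Rx)$. Again there are four cases.

1. If $m\ge\kappa Y$, take no step. Here $m\in\{\kappa Y,\kappa Y+1\}$, so $|Z|^2-2Y^2\in\mathcal S$ by (3). Hence $(|Z|^2-Y^2)^2-Y^4\in\mathcal S$. With (5), this gives $G\in\mathcal S$, and so $W\in\mathcal S$.
2. If $m<\kappa Y$ and $a\ne0$, transfer. This stays in the domain because $|\beta|\le2$. The source is $\Delta-(\mathbb E[G']-G)\in\mathcal S$.
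3. If $m<\kappa Y$, $a=0$ and $x>0$, shift. The source is $\Delta\cdot(R-|b|)\in\mathcal S$.
4. If $m<\kappa Y$ and $a=x=0$, take no step. Here $G$ is a sum of two squares from $\mathcal A_{k-1}$. So $G+2\in\mathcal S$ by induction.

The load is at most $1$, and it is $0$ at $(x,a,b,c)=(n,0,Y,0)$. Lemma 4(c) yields
$$Y^{2h}q^2+2+\Delta Rn\in\mathcal S.$$
We have $2+\Delta Rn\preceq N^{K''}Y^{2h-1}$ for some $K''$ independent of $L$. Choosing $L=K''$ gives $Y^{2h}(q^2+1)\in\mathcal S$. Divide by $Y^{2h}$. ∎

### 5.3 Strict Positivity Suffices

**Theorem 2 (Several Variables).** Let $F(s,z)$ be a real polynomial in $s,\operatorname{Re}z,\operatorname{Im}z$ that is strictly positive on $\mathbb R_{\ge0}^d\times\mathbb T^k$. For $\theta_1,\dots,\theta_k\in\mathbb R^d$, put
$$f(s)=F\big(s,e^{i\langle\theta_1,s\rangle},\dots,e^{i\langle\theta_k,s\rangle}\big).$$
Then $f\in\mathcal S$ on $\mathbb N^d$. In particular, the distribution proportional to $f(s)\rho^s$ is certifiable for all $\rho\in(0,1)^d$.

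*Proof.* Consider a term $mq^2$ as in Section 2.3, with the same substitution for $z$. Let $\varepsilon>0$ and $Y=1+m$. By Lemma 7,
$$Y^2(\varepsilon+mq^2)=m\big(\varepsilon+(Yq)^2\big)+\varepsilon(1+m+m^2)\in\mathcal S.$$
After division and summation, $\varepsilon+\sigma\in\mathcal S$ for all $\sigma\in\Sigma$ and $\varepsilon>0$. By (P1), we have $\big(1+(1+2\sigma)\big)f=2(1+\sigma')\in\mathcal S$. One more division gives $f\in\mathcal S$. ∎

**Theorem 3 (Sufficiency).** Every torus-positive rational distribution on $\mathbb N$ is certifiable.

*Proof.* Consider one residue class as in (1). The function $\min_zP(t,z)$ is semialgebraic and eventually positive. So there are $K$ and $n_0\ge1$ with $t^KP(t,z)>1$ on $[n_0,\infty)\times\mathbb T^k$. By Theorem 2, after a translation, $n^KP(n,e^{in\theta})-1\in\mathcal S$ on $n\ge n_0$.

Next, write $n^KE(n)$ as the first coordinate of $v(n)=A^nv$, for a real matrix $A$ of spectral radius below $1$. Choose $B=A^\ell$ with $\ell\geq1$ and $\sum_{i,j}|B_{ij}|\le1$. Enlarge $n_0$ so that all $|v_i(n)|\le1$ for $n\ge n_0$. Apply Lemma 4(c) to $W(n,x,i,\pm)=1\pm v_i(x)$ on $n_0\le x\le n$. For $x\ge n_0+\ell$, use the recurrence
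$$1\pm v_i(x)=\Big(1-\sum_j|B_{ij}|\Big)+\sum_j|B_{ij}|\,\big(1\pm\operatorname{sgn}(B_{ij})\,v_j(x-\ell)\big).$$
For smaller $x$, take no step. The source is piecewise constant and nonnegative, and the load is at most $1$. Evaluating at $x=n$ gives $1+n^KE(n)\in\mathcal S$.

Adding the two functions and dividing by $n^K$ shows that $\nu(Mn+r)/\lambda^n\in\mathcal S$ on $n\ge n_0$. Taking $\rho=\lambda$ makes this part of $\nu$ producible. Add the residue classes and the remaining point masses, and apply Lemma 2. ∎

*Example 2.* The distribution $\nu_\varepsilon$ is certifiable for $\varepsilon>0$. So is the distribution proportional to $\big(1+n^{100}(1+\cos n)\big)2^{-n}$, whose relative margin of positivity tends to zero.

## 6 Limits of Certification

We now prove a converse to Theorem 3, and then turn to several variables.

**Theorem 4 (Characterization).** For a rational distribution $\nu$ on $\mathbb N$ with independent angles, the following are equivalent:

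1. $\nu$ is torus-positive.
2. $\nu$ is certifiable.
3. $\nu$ is the output of a sampler with a signed certificate.

*Proof.* By Theorem 3 and Lemma 1, only the implication from 3 to 1 remains. Let $I$ be a signed certificate. Suppose that the dominant part $P$ of some residue class $r$ is not eventually positive on the torus. Write $\theta^0$ for the angles and put $u^0=(\cos\theta^0_j)_j$.

*Step 1: Deforming the sampler.* Collect the following real numbers in a tuple $\omega$:

- $u^0$ and the $\sin\theta^0_j$;
- the biases and the coefficients of the closed form of $I$;
- the $|\lambda_j|$, and the real and imaginary parts of the $\lambda_j$ and of the coefficients of the $p_j$;
- the finitely many values of $\nu$ not given by its expansion.

Extend $u^0$ to a transcendence basis of $\mathbb Q(\omega)$, and let $\mathbb F$ be the field generated by the added elements. A primitive element of $\mathbb Q(\omega)$ over $\mathbb F(u^0)$ is a simple root of its minimal polynomial. It therefore varies analytically with $u$ near $u^0$. This gives an analytic map $u\mapsto\omega(u)$, semialgebraic over $\mathbb F$, whose values satisfy every polynomial equation over $\mathbb Q$ that $\omega$ satisfies. Strict inequalities and zero-freeness persist near $u^0$.

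Put $u=(\cos\theta_j)_j$. By Section 2.1 and Lemma 1, each $\theta$ near $\theta^0$ gives a sampler with the same program text and a signed certificate $I_\theta$. Biases equal to $0$ or $1$ stay fixed, and the others stay inside $(0,1)$. For some $\delta\in(0,1)$, the output satisfies
$$\nu_\theta(Mn+r)=\lambda(\theta)^n\big(P_\theta(n,e^{in\theta})+O(\delta^n)\big)\tag{6}$$
uniformly in $\theta$. Here $\lambda(\theta)$ and the coefficients of $P_\theta$ are analytic, and $h=\deg_tP_\theta$ is constant.

*Step 2: Hitting a bad point of the torus.* The set of $t$ with $\min_zP(t,z)\le0$ is semialgebraic and unbounded above, so it contains a half-line. Let $\Gamma$ be the set of pairs $(u,t)$ for which the deformed dominant part is nonpositive at some $z\in\mathbb T^k$. Select such a point $z(u,t)$ semialgebraically over $\mathbb F$.

Take a cylindrical decomposition over $\mathbb F$ [10], compatible with $\Gamma$, such that on each cell in $\Gamma$ the map $z$ is continuous and all $\operatorname{Re}z_j,\operatorname{Im}z_j$ have constant signs. The base cell containing $u^0$ is open, because $u^0$ is algebraically independent over $\mathbb F$. The top cell above it lies in $\Gamma$. So on a closed cube around $\theta^0$, for all large $t$, we can write $z=e^{i\psi(\theta,t)}$ with a continuous $\psi$ taking values in $[0,2\pi]^k$.

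For large $n$, the map
$$\theta\ \mapsto\ \tfrac1n\big(\psi(\theta,n)+2\pi\lfloor n\theta^0/2\pi\rfloor\big)$$
sends the cube into itself. By Brouwer's theorem it has a fixed point $\theta_n$, and $\theta_n\to\theta^0$. By construction, $P_{\theta_n}(n,e^{in\theta_n})\le0$. So (6) gives
$$\nu_{\theta_n}(Mn+r)=O\big(\delta^n\lambda(\theta_n)^n\big).\tag{7}$$

*Step 3: Small probabilities stay small.* Let $\pi_\theta$ be the probability of terminating with output $Mn+r$ without visiting a state of norm above $Ln$. The denominators of the $I_\theta$ have no zeros on a common polydisc of radius greater than $1$. Lemma 1(b) and Cauchy's estimates therefore give, for a large constant $L$ and uniformly in $\theta$,
$$0\le\nu_\theta(Mn+r)-\pi_\theta\le\sum_{|s|>Ln}|I_\theta(s)|=O\big(\delta^n\lambda(\theta)^n\big).\tag{8}$$

Let $v$ be the number of program variables. Then $\pi_\theta$ is an absorption probability of a finite chain. Its states are the $O(n^v)$ reachable states of norm at most $Ln$, and one absorbing state for all larger ones. Its transition graph does not depend on $\theta$, and it is absorbed almost surely.

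By the spanning forest formula [12, Chapter 6, Section 3], $\pi_\theta$ is a ratio of two sums of products, with one transition probability per transient state in each product. Each transition probability is itself a sum of products of $O(n)$ factors $p$ or $1-p$, where $p$ is a bias.

Now let $|\theta-\theta_n|\le n^{-v-2}$. Each nonzero factor changes by a ratio $1+O(n^{-v-2})$, and each product has $O(n^{v+1})$ factors. So $\pi_\theta\le2\pi_{\theta_n}$ for large $n$. Also $\lambda(\theta)^n/\lambda(\theta_n)^n\to1$. Together with (6)–(8) and $\nu_\theta\ge0$, this shows that
$$P_\theta(n,e^{in\theta})=O(\delta^n)\qquad\text{uniformly for }|\theta-\theta_n|\le n^{-v-2}.\tag{9}$$

*Step 4: Contradiction.* Pass to a subsequence with $e^{in\theta_n}\to z^*$, and define
$$G_n(\zeta)=n^{-h}\,P_{\theta_n+\zeta/n}\big(n,e^{i(n\theta_n+\zeta)}\big).$$
On the unit ball, $G_n$ converges with all derivatives to $G(\zeta)=P^{\mathrm{top}}(z^*e^{i\zeta})$. Here $P^{\mathrm{top}}$ is the coefficient of $t^h$ in $P$, so $G$ is a nonzero trigonometric polynomial.

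By (9), $G_n=O(\delta^n)$ for $|\zeta|\le n^{-v-1}$. Hence every difference quotient of $G_n$ at $0$ of fixed order, with step $n^{-v-2}$, tends to $0$. So all derivatives of $G$ vanish at $0$, a contradiction. ∎

*Example 3.* The distribution $\nu_0$ is not certifiable, since $1+\operatorname{Re}z$ vanishes at $z=-1$. Neither is the distribution proportional to $(1+\cos n)2^{-n}+3^{-n}$.

*Remark 1.* Theorem 1 fails for real coefficients. Suppose that the distribution proportional to $(x-\pi y)^2\,2^{-x-y}$ were certifiable. As in Step 1, move the transcendental number $\pi$ to a nearby rational number. This changes the support of the output but not the transition graph of the sampler, which is impossible.

Theorem 1 also fails if nonnegativity is required only at integer points.

**Theorem 5 (Incompleteness).** There are $d$ and $p\in\mathbb Z[s_1,\dots,s_d]$ with $p\ge1$ on $\mathbb N^d$ such that no sampler for the distribution proportional to $p(s)2^{-|s|}$ has a signed certificate.

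*Proof.* Let $\mathcal C$ be the set of integer polynomials $p$ for which some sampler has a signed certificate whose output marginal is a positive multiple of $p(s)2^{-|s|}$. For a fixed program text and degree bound, this condition is a first-order sentence over the reals, so it is decidable by Tarski's theorem. Thus $\mathcal C$ is recursively enumerable. By Lemma 1(b), its members are nonnegative on $\mathbb N^d$.

If the theorem were false, an integer polynomial $q$ would have no zero in $\mathbb N^d$ exactly when $2q^2-1\in\mathcal C$. This would decide Hilbert's tenth problem, contradicting [13]. ∎

## 7 Related Work

**Generating Functions and Occupation Invariants.** Reasoning with expected numbers of visits goes back to Sharir, Pnueli and Hart [6]. The rational certificates studied here are those of Haase et al. [1]. Yang et al. [2] introduce signed certificates and exhibit loops that have a signed certificate but no nonnegative rational fixed point. Theorem 4 shows that, in one variable with independent angles, signs add no further *distributions*.

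Ma et al. [3] use rational kernels to describe a loop on all inputs, and obtain nonrational outputs from input distributions of infinite support. That use of kernels lies outside Definition 2. These works analyze a given loop. We know of no earlier criterion for which distributions have a certified sampler.

**Automata and Phase-Type Distributions.** Chen et al. [4] verify loops against loop-free specifications. Geißler and Winkler [5] show that loop-free programs preserve distributions defined by nonnegatively weighted automata, provided their primitives are of that kind. In one variable, this class is described by the theorems of Berstel and Soittola [7] and of O'Cinneide [8]. Examples 1 and 2 lie outside it, although their samplers use only coins.

**Exact Sampling and Positivity.** Mossel and Peres [14] use Pólya's theorem to build finite-state Bernoulli factories. Our use of the Positivstellensatz is similar in spirit. The construction in Lemma 3(c) is a form of the Bernoulli race [15], and our observation is that it preserves closed forms. Replacing an orbit by a torus is standard in the study of linear recurrence sequences [16]. The insensitivity of Markov chains to small relative perturbations, used in Step 3, is also classical [12, 17].

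## 8 Conclusion

Rational occupation invariants certify every torus-positive rational distribution on $\mathbb N$. Among distributions with independent angles, they certify no others.

Necessity remains open for dependent angles. The simplest case is $(1+\cos n\theta)2^{-n}$ with $\cos\theta=3/5$, where our argument has no transcendental angle to move. In several variables, we have given sufficient conditions and obstructions, but no exact characterization. We have made no attempt to keep the samplers small.

## A Proofs

*Proof of Lemma 1.* (a) Let $H$ be the series. The univariate rational function $H(t,\dots,t)$ has summable coefficients, so it has no pole in the closed unit disc. It therefore converges at some $t>1$. By nonnegativity, $H$ converges absolutely on the polydisc of radius $t$.

Suppose that the reduced denominator had a zero in the interior of this polydisc. It would then vanish on a hypersurface there, and so would the numerator. This contradicts their coprimality. Marginals are now obtained by setting indeterminates to $1$ in the closed form.

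(b) From $I=\delta_{s_0}+\mathcal TI^+-\mathcal TI^-$ we get $I^-\le\mathcal TI^-$. On the other hand, $|\mathcal TI^-|=|[\varphi]\cdot I^-|\le|I^-|<\infty$. Hence $I^-=\mathcal TI^-$ and $[\neg\varphi]\cdot I^-=0$.

It follows that $\Phi(I^+)=I^+$, so $I^+$ bounds the least fixed point, which is the occupation measure. Comparing masses gives $|[\neg\varphi]\cdot I^+|=1$. The remaining claims follow from [1, Theorem 6]. ∎

*Proof of Lemma 2.* Encode the states injectively by tuples of natural numbers, using a Presburger map. Redirect the leak of all non-output states to $s_0$. Let $q=\gamma|\mu|$ be the mass of $J$ on the outputs. The redirected mass is $1-q$, so $J/q$ satisfies the balance equation of the new chain with source $\delta_{s_0}$. Its restriction to the outputs is $\mu/|\mu|$.

The transition probabilities at a state depend only on which of finitely many rules apply. By subdividing $[0,1]$, we can therefore write a step as "choose $j$ with a constant probability $p_j$ and apply $F_j$", where the Presburger maps $F_j$ are defined on all non-output states.

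By quantifier elimination, computing $F_j$ and testing whether the result is an output need only copying, addition, subtraction, comparison, and division by constants. So this can be done by a finite decision tree of non-nested loops that finally clears its scratch counters. Each loop adds a constant vector per round until some counter falls below a constant. With a program counter and a halting flag, all these routines form a single sampler.

Let $\mathcal R_j$ relate $s$ to the intermediate configurations $t$ visited by routine $j$ on input $s$. This relation is Presburger, because counter values are affine in the numbers of rounds. Each input gives $O(|s|+1)$ configurations, each visited once. Extend $J/q$ to the intermediate configurations by
$$I(t)=\frac1q\sum_j\sum_sp_j\,J(s)\,\mathbf 1_{\mathcal R_j}(s,t).$$
Every transition has been replaced by a path carrying the same flow, so $\Phi(I)=I$.

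By Lemma 1(a), $J$ decays exponentially, so $I$ has finite mass. Each summand is a weight in $(s,t)$, and its marginal in $t$ is rational by the same lemma. Thus $I$ is a certificate. ∎
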